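# On the Value of Public Features in Label Differential Privacy: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label differential privacy (DP) protects the labels of a dataset and treats its features as public. Zhao et al. showed that, for Hölder classification and regression in the central model, this relaxation improves the risk by only a constant factor. We ask how much it can save in an arbitrary statistical model with a known feature distribution. We prove that every test or real-valued estimator that is $\epsilon$-label DP on $N$ samples, with $\epsilon\le1$, can be replaced by a fully $O(\sqrt{\epsilon\ln N})$-DP one with the same sample size and the same accuracy up to constants. No smoothness, convexity or bound on the label space is needed. The result extends to metric-valued parameters when the failure probability is small relative to a local packing number. The exponent $1/2$ is optimal: at equal privacy budgets, public features can reduce the error by a factor $N^{1/2-o(1)}$. Under approximate DP, they can reduce the sample size of a high-dimensional problem exponentially.

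## I. Introduction

Differential privacy [2] protects every part of a record. In many applications only the response is sensitive, and label DP [3], [4] exploits this by letting the output depend arbitrarily on the features. Whether the features should be given up depends on how much accuracy this buys.

Zhao, Ma, Shen, Wang and Fan [1] posed this question and answered it for Hölder classification and regression. In the local model they found a faster convergence rate. In the central model they found that label central DP (CDP) and full DP have the same minimax rates. They computed the two rates separately, so their argument does not say whether the agreement reflects a general principle.

One source of disagreement is well understood. Public features reveal the feature *distribution*, which can be very useful. Thresholds on the real line are learnable under label DP but not under full DP [5], [6], and an independent public unlabeled sample already closes this gap [5]. To measure the value of exposing the participants' *own* features, we therefore let the feature distribution be known. The features alone then carry no information about the parameter. Can exposing them still help, and by how much?

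We show that it can, and that the largest possible saving is a square root in the privacy budget. Table I lists the results.

| Task | Label CDP | Full DP |
|---|---|---|
| Hölder classification and regression [1] | minimax rate | the same rate |
| Every test or real parameter (Theorem 2) | budget $\epsilon\le 1$, $N$ samples | budget $O(\sqrt{\epsilon\ln N})$, $N$ samples |
| A real parameter, for each $r\ge2$ (Theorem 1) | error $O(N^{-1/2})+\tilde O((\epsilon N)^{-(r+1)/2})$ | error $\Omega(N^{-1/2}+(\epsilon N)^{-1})$ |
| A vector parameter, $(\epsilon,\delta)$ privacy (Theorem 3) | $O(\epsilon^{-1}\ln(1/\delta))$ samples | more than $1/(20\delta)$ samples |

*Table I. Label CDP and full DP. The feature distribution is known in the last three rows. The third row is for $\epsilon\ge 1/N$.*

The main difficulty is that a label-private algorithm may behave in unrelated ways on two feature sets that differ in one point. We therefore replace it by a canonical object, the least-squares approximation of the correct answer by a label-private function. Such functions are closed under pointwise minima and maxima. This forces the approximation to change by only $O(\sqrt\epsilon)$ on the logarithmic scale when a whole record is deleted, with sub-Gaussian tails. For the lower bound, we construct a model in which each observation is reported by several participants, so that a few altered labels can change very little.

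Our findings are as follows.

- **A universal limit.** For tests and real parameters, hiding the features costs at most a square root of the budget, up to a logarithm, in every model.
- **The limit is attained.** The exponent $1/2$ cannot be improved. The constant-factor conclusion of [1] thus does not extend to all models, and unlimited public unlabeled data cannot replace public features.
- **Approximate privacy differs.** For general metric-valued parameters, the sample complexities are polynomially related under pure privacy and can be exponentially far apart under approximate privacy.

## II. Related Work

**Label DP.** Label privacy was introduced in [3]. For binary classification, [5] showed that the VC dimension characterizes both label-private learning and private learning with public unlabeled data. Public data and restricted feature distributions are studied further in [9], [10]. Dimension-free bounds for label-private convex optimization appear in [4], [7], [8]. Like [1], these works treat specific families of tasks. We are not aware of an earlier general conversion from label DP to full DP, or of a separation for parameter estimation with a known feature distribution.

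**General conversions.** Sample-and-aggregate [11] privatizes non-private estimators. Any test can be made $\epsilon$-DP with $O(1/\epsilon)$ times as many samples [12], and optimal private tests of simple hypotheses are known [13]. Functions of bounded sensitivity are built from values on sub-datasets in [14], [15], and our formula (10) is of this kind. The new ingredient is Lemma 1, which shows that the formula changes the least-squares approximation very little. Its proof is in the spirit of truncation and Moser iteration for elliptic equations [16].

**Lower-bound techniques.** Our label-private estimator in Theorem 1 is an inverse-sensitivity mechanism [17]. Its regularity condition resembles one used for node-private graph estimation [18]. The lower bound compares outputs with and without each record, as score attacks do [19]. Values shared by every member of a group are familiar from conference key distribution [20]. The proof of Theorem 3 uses the known principle that privacy implies replicability [21].

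## III. Preliminaries

### A. Label DP

A dataset is $S=((x_1,y_1),\dots,(x_N,y_N))\in(\mathcal X\times\mathcal Y)^N$, where $\mathcal X$ and $\mathcal Y$ are measurable spaces. Two datasets are *adjacent* if they differ in one record, and *label-adjacent* if they differ only in the label of one record.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathrm P(\mathcal A(S)\in E)\le e^\epsilon\,\mathrm P(\mathcal A(S')\in E)+\delta$$
for all events $E$ and all adjacent $S,S'$. It is $(\epsilon,\delta)$-label CDP if this holds for all label-adjacent $S,S'$. We omit $\delta$ when it is zero.

We use three standard facts.

**Proposition 1.**

(a) [22] If each score $d_t$ changes by at most one between (label-)adjacent datasets, then sampling $t$ with probability proportional to $e^{-\epsilon d_t/2}$ is $\epsilon$-(label) DP.

(b) [23] Running an $(\epsilon,\delta)$-DP algorithm on a fraction $\tau$ of the records, drawn without replacement, is $(\ln(1+\tau(e^\epsilon-1)),\tau\delta)$-DP.

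(c) [24] Add $\mathrm{Lap}(2/\epsilon)$ noise to each nonzero count of a histogram, and release only the counts above $1+(2/\epsilon)\ln(2/\delta)$. This is $(\epsilon,\delta)$-DP.

### B. Estimation Problems

A *problem* is a family $(P_\omega,\theta_\omega)_{\omega\in\Omega}$. Here $P_\omega$ is a distribution on $\mathcal X\times\mathcal Y$, and the target $\theta_\omega$ lies in a metric space $(\Theta,\rho)$. An estimator with $N$ samples is *$(\alpha,\beta)$-accurate* if
$$\mathrm P_{S\sim P_\omega^N}\big(\rho(\mathcal A(S),\theta_\omega)>\alpha\big)\le\beta\qquad\text{for all }\omega\in\Omega .$$
Testing among any number of composite hypotheses is the case $\alpha=0$.

**Assumption 1.** (a) All $P_\omega$ have the same feature distribution $\mu$. (b) The family $\{P_\omega\}$ is separable in total variation.

Part (a) says that the feature distribution is known. Part (b) is technical. It holds for every countable family and every dominated family on a Euclidean space.

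## IV. Pure Differential Privacy

*1) Lower bound.* Consider a population $[B]$ in which every group $J$ of $r$ people has a value $W(J)$. The feature $x$ identifies a uniformly random person. The label lists $W(J)$ for all groups $J\ni x$. For $r=2$, this is a network survey in which respondents report the weights of all their ties.

**Theorem 1.** Fix $r\ge2$ and $\beta\in(0,1/3]$. There is $C=C(r,\beta)$ such that, for every $N\ge2r$, some problem of this form satisfies Assumption 1, has targets in $[-1,1]$, and has the following properties.

(a) For every $\epsilon>0$, some $\epsilon$-label CDP estimator with $N$ samples is $(\alpha,\beta)$-accurate for
$$\alpha=C\left[\frac1{\sqrt N}+\Big(\frac{\ln N}{\epsilon N}\Big)^{\frac{r+1}2}\sqrt{\ln N}\right].\tag{1}$$

(b) Every $(\alpha,1/3)$-accurate $(\epsilon,\delta)$-DP estimator with $M\in[N,N^2]$ samples has
$$\alpha+\frac1N\ge\frac1{10}\min\left\{1,\ \frac{(N/M)^{(r-1)/2}}{(\epsilon+\delta)M}\right\}.\tag{2}$$

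(c) Every $(\alpha,1/3)$-accurate estimator with $N$ samples, private or not, has $\alpha+1/N\ge1/(5\sqrt N)$.

*Proof (outline).* A group inside the sample is reported by all of its members. Two consistent datasets that differ in $k$ labels therefore differ on at most $\binom kr$ of these groups. In contrast, replacing one person changes $\binom{N-1}{r-1}$ of them. We choose a Gaussian prior on $W$ under which no estimator can cancel this effect. The details are in Appendix A. ∎

*2) Upper bound.* Let $D(\alpha)$ be the largest number of targets that are pairwise more than $2\alpha$ apart and lie in one closed ball of radius $3\alpha$. For testing, $D(0)=1$. For real targets, $D(\alpha)\le3$. The following theorem is our main result.

**Theorem 2.** Let Assumption 1 hold, and let $\epsilon>0$ and $\beta,\gamma\in(0,1)$. Suppose that some $\epsilon$-label CDP estimator with $N$ samples is $(\alpha,\beta)$-accurate. Then some $\epsilon'$-DP estimator with $N$ samples is $(4\alpha,\beta')$-accurate, where
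$$\epsilon'=32\epsilon+16\sqrt{\epsilon\ln\frac{16N}{\gamma}},\qquad \beta'=2(D(\alpha)+1)\beta+\gamma.\tag{3}$$

*Proof (outline).* Fix a prior and a net of the targets. For each net point, project the indicator that it is the right answer onto the label-private functions. Compute the same projection after deleting any set $I$ of records. The log-ratio of the two projections has sub-Gaussian tails with variance $O(\epsilon|I|)$. This permits a union bound over all $I$, and gives a fully private function close to the projection. A minimax argument removes the prior. The details are in Appendix B. ∎

The two bounds have matching exponents. Take $\epsilon=N^{-r/(r+1)}\ln^2N$ in Theorem 1. By (1), label CDP attains error $O(N^{-1/2})$. By (2), an $\epsilon'$-DP estimator with this order of error and $O(N)$ samples needs
$$\epsilon'\gtrsim N^{-1/2}=\tilde\Theta\big(\epsilon^{\frac12+\frac1{2r}}\big).$$
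Since $r$ is arbitrary, $\sqrt\epsilon$ in (3) cannot be replaced by $\epsilon^c$ for any $c>1/2$, even at the cost of further logarithmic factors.

**Remark 1.** 1) **Comparison at equal budgets.** At this $\epsilon$, label CDP attains the non-private rate $N^{-1/2}$, while full DP has error $\tilde\Omega(N^{-1/(r+1)})$. The ratio approaches $\sqrt N$ as $r$ grows. In [1] it is a constant.

2) **Comparison in sample size.** For $\epsilon\le1/\ln N$, Theorem 2 and Proposition 1(b) give an $\epsilon$-DP test or real-valued estimator with $O(N\sqrt{\ln N/\epsilon})$ samples. The generic conversion for tests [12] uses $O(N/\epsilon)$. Some polynomial overhead is necessary, since for $r=3$ and the above $\epsilon$, (2) forces $M\gtrsim N^{9/8}/\ln N$. We do not determine the optimal exponent for the sample size.

3) **Scope.** Theorem 2 covers every real functional over every class of conditional distributions satisfying Assumption 1. Examples are the Bayes risk and the value of a regression function at a point. For estimating an entire function, it applies when the failure probability is exponentially small in the local entropy $\ln D(\alpha)$. The conversion is information-theoretic, and we do not claim that it is efficient.

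## V. Approximate Differential Privacy

Under pure privacy, the gap is at most polynomial even when $D$ is large. Indeed, let $\epsilon\le1$ and $\beta=1/3$. Appendix B shows that at most $2e^{\epsilon N}$ targets are pairwise more than $2\alpha$ apart. The metric median of $O(1+\epsilon N)$ runs on disjoint samples therefore has small enough failure probability for Theorem 2. With Proposition 1(b), we obtain an $\epsilon$-DP estimator with error $O(\alpha)$ and $N^{1+o(1)}(N+1/\epsilon)$ samples.

No polynomial bound holds when $\delta>0$.

**Theorem 3.** For all $\epsilon\in(0,1]$, $\delta\in(0,1/20]$ and $H\ge1$, there is a problem satisfying Assumption 1, with targets in a Euclidean space, such that:

(a) some $(\epsilon,\delta)$-label CDP estimator with $O(\epsilon^{-1}\ln(1/\delta))$ samples is $(1,0.01)$-accurate;

(b) no $(1,\delta)$-DP estimator with at most $1/(20\delta)$ samples is $(H,1/3)$-accurate.

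*Proof (outline).* We use groups as large as the whole sample. With public features, the curator can release the value of the one group that all participants share. A fully private output cannot depend on that group, so its distribution must be nearly a function of the target alone. Gaussian hypercontractivity rules this out in high dimension. The details are in Appendix C. ∎

This gap is essentially the largest possible. Running any $N$-sample estimator on a random subset of $\lceil N/\delta\rceil$ records is $(0,\delta)$-DP.

## VI. Conclusion

For tests and real parameters with a known feature distribution, public features save at most a square root in the privacy budget, up to a logarithm, and this exponent is attained. Under approximate privacy they can save exponentially many samples in high dimension.

Two questions remain open. Our separations use vector-valued labels, and we do not know whether $\epsilon'=\tilde O(\epsilon)$ always suffices for binary labels. We also do not know whether the factor $D(\alpha)$ in Theorem 2 is necessary.

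## References

[1] P. Zhao, C. Ma, L. Shen, S. Wang, and R. Fan, "On theoretical limits of learning with label differential privacy," arXiv preprint, February 2025.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[3] K. Chaudhuri and D. Hsu, "Sample complexity bounds for differentially private learning," COLT, 2011.

[4] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang, "Deep learning with label differential privacy," NeurIPS, 2021.

[5] A. Beimel, K. Nissim, and U. Stemmer, "Private learning and sanitization: Pure vs. approximate differential privacy," arXiv:1407.2674.

[6] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," STOC, 2019.

[7] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, "On convex optimization with semi-sensitive features," COLT, 2024.

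[8] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang, "Convex optimization with local label differential privacy: Tight bounds in all privacy regimes," arXiv:2605.10200.

[9] N. Alon, R. Bassily, and S. Moran, "Limits of private learning with access to public data," NeurIPS, 2019.

[10] M. Blanchard, A. Shetty, and A. Rakhlin, "Characterizing online and private learnability under distributional constraints via generalized smoothness," arXiv:2602.20585.

[11] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," STOC, 2007.

[12] M. Aliakbarpour, I. Diakonikolas, and R. Rubinfeld, "Differentially private identity and closeness testing of discrete distributions," arXiv preprint, 2017.

[13] C. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," STOC, 2019.

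[14] R. Cummings and D. Durfee, "Individual sensitivity preprocessing for data privacy," SODA, 2020.

[15] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," arXiv:2503.19268.

[16] J. Moser, "A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations," Comm. Pure Appl. Math., 1960.

[17] H. Asi and J. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," NeurIPS, 2020.

[18] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Revealing network structure, confidentially," FOCS, 2018.

[19] T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," arXiv preprint, 2023.

[20] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, and M. Yung, "Perfectly-secure key distribution for dynamic conferences," CRYPTO, 1992.

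[21] M. Bun et al., "Stability is stable: Connections between replicability, privacy, and adaptive generalization," STOC, 2023.

[22] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[23] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," NeurIPS, 2018.

[24] S. Vadhan, "The complexity of differential privacy," in *Tutorials on the Foundations of Cryptography*, 2017.

[25] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A. Proof of Theorem 1

Let $\mu$ be uniform on $[B]$, where $B$ is sufficiently large in terms of $N,r,\beta$. Arrays $W$ are indexed by the $r$-subsets of $[B]$ and take values in $N^{-1}\mathbb Z$. Targets lie in the grid $\mathbb G=[-1,1]\cap N^{-1}\mathbb Z$.

**The problem.** Distinct features $x_1,\dots,x_N$ induce an array $V(J)=W(\{x_i:i\in J\})$ on the $r$-subsets of $[N]$. Put $T=\binom Nr$. Call $V$ *balanced at $t$* if, for all $K\subseteq[N]$,
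$$\Big|\sum_J(V(J)-t)\Big|\le\frac{C_0T}{\sqrt N},\qquad \Big|\sum_{J\subseteq K}(V(J)-t)\Big|\le C_0T\Big(\frac{|K|}N\Big)^{\frac{r+1}2}\sqrt{\ln N}.\tag{4}$$
Let $\Omega$ consist of the pairs $(\theta,W)$ for which, with probability at least $1-\beta/2$, the $N$ features are distinct and $V$ is balanced at $\theta$. This set is countable, so Assumption 1 holds.

**A prior.** Take independent variables $h(A)\sim\mathcal N(0,N^{|A|-1})$ for $A\subseteq[B]$ with $1\le|A|\le r$. Let $\Pi_\theta$ be the law of the array obtained by rounding
$$\theta+\sum_{\emptyset\ne A\subseteq J}h(A)\tag{5}$$
to $N^{-1}\mathbb Z$.

Fix distinct features and a set $K$ of size $k\ge r$. Before rounding, $\sum_{J\subseteq K}(V(J)-\theta)$ is a centered Gaussian with variance
$$\sum_{a=1}^r\binom{k-a}{r-a}^2\binom kaN^{a-1}\le r\,k^rN^{r-1}.$$
Rounding changes the sum by at most $\binom kr/N\le T(k/N)^r/N$, and $T\ge(N/r)^r$. The first condition in (4) follows from Chebyshev's inequality with $k=N$. The second follows by allowing $O(\sqrt{k\ln N})$ standard deviations and taking a union bound over the at most $N^k$ sets of each size $k$.

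Thus, for large $C_0=C_0(r,\beta)$ and large $B$, distinctness and balance fail with total probability at most $\beta/200$. By Markov's inequality, $(\theta,W)\in\Omega$ with $\Pi_\theta$-probability at least $0.99$.

**Proof of (a).** If two features coincide, output $0$. Otherwise, for $t\in\mathbb G$, let $d_t$ be the fewest label changes needed to obtain labels generated by some array whose induced array is balanced at $t$. This is finite because the constant array $t$ qualifies. Output $t$ with probability proportional to $e^{-\epsilon d_t/2}$. By Proposition 1(a), this is $\epsilon$-label CDP.

Suppose that the true $V$ is balanced at $\theta$, so $d_\theta=0$. With probability at least $1-\beta/2$, the output has
$$d_t\le m:=\frac2\epsilon\ln\frac{4N+2}\beta .$$
If $m>N/2$, then (1) exceeds $2$ for large $C$, and there is nothing to prove. Otherwise let $K$ be the set of changed positions, and let $V'$ be the resulting array balanced at $t$.

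Every $J\not\subseteq K$ has a member whose label is unchanged, so $V(J)=V'(J)$. Hence
$$\left[T-\binom{|K|}r\right](t-\theta)=\sum_{J\not\subseteq K}(V(J)-\theta)-\sum_{J\not\subseteq K}(V'(J)-t).$$
The bracket is at least $T/2$. Applying both parts of (4) to each sum gives
$$|t-\theta|\le4C_0\left[N^{-1/2}+(m/N)^{(r+1)/2}\sqrt{\ln N}\right].$$
This proves (1).

**Proof of (b).** We may assume $\alpha<1/2$. Let $s\in\mathbb G$ be the smallest grid point above $2\alpha$, so that $s\le2\alpha+1/N$. Let $f(S)$ be the probability that the estimator's output exceeds $s/2$. Privacy gives $|f(S)-f(S')|\le\epsilon+\delta$ for adjacent datasets. Accuracy gives $\mathbb Ef\ge0.66$ under $\Pi_s$ and $\mathbb Ef\le0.34$ under $\Pi_0$.

Below, $o(1)$ denotes a quantity that tends to zero as $B\to\infty$, uniformly over estimators and over the finitely many values of $M$ and $s$. At a cost of $o(1)$, take $(x_1,\dots,x_M)$ uniform among tuples of distinct points.

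Define laws $\Lambda_0,\dots,\Lambda_M$ of the features and $h$ as follows. Under $\Lambda_i$, given the features, the $h(A)$ are independent Gaussians with the same variances as before. Their means are
$$(-1)^{|A|}\,s\,\frac{|A\cap\{x_1,\dots,x_i\}|}{|A|}\quad\text{if }A\subseteq\{x_1,\dots,x_M\},$$
and zero otherwise. Labels are always computed from (5) with $\theta=s$.

Under $\Lambda_0$ the data have their law under $\Pi_s$. Under $\Lambda_M$, a group containing $j\ge1$ sampled people has mean
$$s+s\sum_{a=1}^j\binom ja(-1)^a=0.$$
Only these groups are observed, so the data have their law under $\Pi_0$. Writing $\mathbb E_i$ for expectation under $\Lambda_i$, we get
$$\mathbb E_0f-\mathbb E_Mf\ge0.32-o(1).\tag{6}$$

Given the features, $\Lambda_{i-1}$ and $\Lambda_i$ differ by a Gaussian shift of squared standardized length
$$\tau^2=\sum_{a=1}^r\binom{M-1}{a-1}\frac{s^2}{a^2N^{a-1}}\le2s^2(M/N)^{r-1}.$$
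By Pinsker's inequality, $\|\Lambda_i-\Lambda_{i-1}\|_1\le\tau$. Let $f_i$ be $f$ with record $i$ replaced by a fixed record. Since $|f-f_i|\le\epsilon+\delta$,
$$|\mathbb E_if-\mathbb E_{i-1}f|\le(\epsilon+\delta)\tau+|\mathbb E_if_i-\mathbb E_{i-1}f_i|.\tag{7}$$

We claim that the last term is $o(1)$. The function $f_i$ depends only on $h$ and the features other than $x_i$. Fix those features, and let $U$ be the set they form. For $A\subseteq U$, the mean of $h(A)$ is the same under $\Lambda_{i-1}$ and $\Lambda_i$, and does not depend on $x_i$. Let $\Lambda^\circ$ be the Gaussian law of $h$ with these means and with all other means zero.

Under either $\Lambda_{i-1}$ or $\Lambda_i$, the density of $h$ with respect to $\Lambda^\circ$ has the form
$$\frac1{B-M+1}\sum_{x\notin U}L_x .$$
Here $L_x$ is a likelihood ratio involving only the variables $h(A\cup\{x\})$ with $A\subseteq U$. These families of variables are disjoint for different $x$. Under $\Lambda^\circ$, the $L_x$ are therefore i.i.d. with mean one, and their law does not depend on $B$. Both densities tend to one in $L^1$ by the law of large numbers, which proves the claim.

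Sum (7) over $i$ and use (6). For large $B$,
$$0.3\le\sqrt2\,M(\epsilon+\delta)\,s\,(M/N)^{(r-1)/2}.$$
Together with $s\le2(\alpha+1/N)$, this gives (2).

**Proof of (c).** Inequality (6) does not use privacy. For $M=N$, the shift between $\Lambda_0$ and $\Lambda_N$ has squared standardized length $\sum_a\binom Nas^2/N^{a-1}\le2Ns^2$. Pinsker's inequality gives $0.3\le s\sqrt{N/2}$, which implies (c). ∎

## Appendix B. Proof of Theorem 2

Put
$$\ell=\ln(16N/\gamma),\qquad\lambda=4\epsilon+2\sqrt{\epsilon\ell},$$
so that $\epsilon'=8\lambda$. We use two classes of measurable functions on datasets:

- $\mathcal C$ contains the bounded $v\ge0$ with $v(S)\le e^\epsilon v(S')$ for all label-adjacent $S,S'$.
- $\mathcal G$ contains the $[0,1]$-valued $g$ with $g(S)\le e^{2\lambda}g(S')$ for all adjacent $S,S'$.

Both classes are convex and closed under pointwise $\limsup$ of uniformly bounded sequences. The class $\mathcal C$ is also closed under minima, maxima and positive scaling. For $I\subseteq[N]$, let $S_{-I}$ denote the records outside $I$, and let $\mathcal C_I$ contain the members of $\mathcal C$ that depend only on $S_{-I}$.

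### 1) Stability of projections

Let $\pi$ be a finite measure with finite support on $\Omega$, and let $a:\Omega\to[0,1]$. Write $\mathbb E$ for integration against $\pi(d\omega)P_\omega^N(dS)$, and $\|\cdot\|$ for the corresponding $L^2$ norm.

Let $q_I$ be a $[0,1]$-valued minimizer of $\|a-v\|$ over $v\in\mathcal C_I$, and put $q=q_\emptyset$. To see that it exists, truncate a minimizing sequence at one. The sequence is Cauchy by convexity and the parallelogram identity. The pointwise $\limsup$ of an almost everywhere convergent subsequence is then a minimizer.

First-order optimality gives
$$\mathbb E\,(a-q_I)(v-q_I)\le0\tag{8}$$
for $v\in\mathcal C_I$. Taking $v=0$ shows that $\|q_I\|\le\|a\|$.

Inequality (8) also holds for every $v\in\mathcal C$ that ignores the *labels* in $I$, even if it depends on the features in $I$. Indeed, fixing those features gives a member of $\mathcal C_I$. By Assumption 1(a), they are independent of $(\omega,S_{-I})$, so we can integrate (8) over them.

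**Lemma 1.** For every nonempty $I$, and for both $(f,f')=(q,q_I)$ and $(f,f')=(q_I,q)$,
$$\mathbb E\big[f^2\,\mathbf 1\{f>e^{\lambda|I|}f'\}\big]\le e^{-\ell|I|}\|a\|^2 .$$

*Proof.* Write $u=q_I$ and $\kappa=2\epsilon|I|$. Let $S^\circ$ be $S$ with the labels in $I$ overwritten by a fixed label, and set $q^+(S)=e^{\epsilon|I|}q(S^\circ)$. Then $q^+\in\mathcal C$, it ignores the labels in $I$, and
$$q\le q^+\le e^\kappa q .$$

Fix $t>0$. Apply (8) to $q$ with $v=\min(q,tu)$, and to $u$ with $v=\max(u,q^+/t)$. These give the first and third inequalities in
$$\mathbb E\,q(q-tu)_+\le\mathbb E\,a(q-tu)_+\le\mathbb E\,a(q^+-tu)_+\le\mathbb E\,u(q^+-tu)_+ .$$
Next apply (8) to $u$ with $v=\min(u,te^{-\kappa}q^+)$, and to $q$ with $v=\max(q,e^\kappa u/t)$. In the same way,
$$\mathbb E\,u(u-te^{-\kappa}q^+)_+\le\mathbb E\,a(u-te^{-\kappa}q^+)_+\le\mathbb E\,a(u-te^{-\kappa}q)_+\le\mathbb E\,q(u-te^{-\kappa}q)_+ .$$
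Since $q^+\le e^\kappa q$, both choices of $(f,f')$ satisfy
$$\mathbb E\,f(f-tf')_+\le\mathbb E\,f'(e^\kappa f-tf')_+\qquad\text{for all }t>0.\tag{9}$$

Letting $t\to\infty$ shows that $f=0$ almost everywhere on $\{f'=0\}$, so we may discard that set. Put $Z=f/f'$ and $z_p=\mathbb E f^2Z^p$. For an integer $j\ge2$, multiply (9) by $j(j-1)t^{j-2}$ and integrate over $t>0$. Tonelli's theorem and the identity $\int_0^\infty j(j-1)t^{j-2}(w-t)_+\,dt=w^j$ give
$$z_{j-1}\le e^{\kappa j}z_{j-2}.$$
As $z_0\le\|a\|^2$, induction yields
$$z_p\le e^{\kappa p(p+3)/2}\|a\|^2=e^{\epsilon|I|p(p+3)}\|a\|^2 .$$

Choose $p=\lceil\sqrt{\ell/\epsilon}\,\rceil$, so that $\lambda\ge\epsilon(p+3)+\ell/p$. The expectation in the lemma is at most $e^{-\lambda|I|p}z_p\le e^{-\ell|I|}\|a\|^2$. ∎

### 2) A fully private approximation

**Lemma 2.** There is $g\in\mathcal G$ with $\|g-q\|^2\le\frac\gamma4\|a\|^2$.

*Proof.* Define
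$$u_I=\min_{J\supseteq I}e^{\lambda|J\setminus I|}q_J,\qquad g=\max_{I\subseteq[N]}e^{-\lambda|I|}u_I.\tag{10}$$
Each $u_I$ depends only on $S_{-I}$, and $u_I\le e^\lambda u_{I\cup\{i\}}$ for $i\notin I$. The function $g^{(i)}=\max_{I\ni i}e^{-\lambda|I|}u_I$ therefore ignores record $i$ and satisfies $g^{(i)}\le g\le e^{2\lambda}g^{(i)}$. Moreover,
$$\min_Ie^{\lambda|I|}q_I\le g\le\max_Ie^{-\lambda|I|}q_I\le1 .$$
Hence $g\in\mathcal G$.

If $g<q$ at a dataset, then $q>e^{\lambda|I|}q_I$ for some nonempty $I$, and $|g-q|\le q$. If $g>q$, then some nonempty $I$ has $q_I>e^{\lambda|I|}q$ and $|g-q|\le q_I$. Lemma 1 now gives
$$\|g-q\|^2\le2\|a\|^2\sum_{I\neq\emptyset}e^{-\ell|I|}=2\|a\|^2\big((1+e^{-\ell})^N-1\big)\le\frac\gamma4\|a\|^2 .\qquad∎$$

### 3) From estimators to functions

Let $\mathcal A$ be the given estimator. Let $Q$ be its output law when the features are drawn from $\mu$ and all labels are fixed. By group privacy, $Q$ gives mass at least $(1-\beta)e^{-\epsilon N}$ to the closed $\alpha$-ball around every target. Hence at most $e^{\epsilon N}/(1-\beta)$ targets are pairwise more than $2\alpha$ apart. Let $t_1,\dots,t_L$ be a maximal such set.

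For each $\omega$, choose $k(\omega)$ with $\rho(t_{k(\omega)},\theta_\omega)\le2\alpha$, and let $F(\omega)=\{k:\rho(t_k,\theta_\omega)>4\alpha\}$. For a tuple of functions $\mathbf g=(g_1,\dots,g_L)$, define the convex loss
$$R_\omega(\mathbf g)=\mathbb E_{S\sim P_\omega^N}\Big[(1-g_{k(\omega)})^2+\sum_{k\in F(\omega)}g_k^2\Big].$$

Set $v_k(S)=\mathrm P(\rho(\mathcal A(S),t_k)\le3\alpha)$, which belongs to $\mathcal C$. An output within $\alpha$ of $\theta_\omega$ is within $3\alpha$ of $t_{k(\omega)}$, and is not within $3\alpha$ of any $t_k$ with $k\in F(\omega)$. Every output is within $3\alpha$ of at most $D(\alpha)$ net points. Therefore $R_\omega(\mathbf v)\le(D(\alpha)+1)\beta$ for all $\omega$.

Fix a finitely supported prior $\pi$. For each $k$, apply Lemma 2 to the restriction of $\pi$ to $\{\omega:k=k(\omega)\text{ or }k\in F(\omega)\}$, with $a_k=\mathbf 1\{k(\omega)=k\}$. The projection is at least as close to $a_k$ as $v_k$ is. In the norm for this restriction, we therefore obtain $g_k\in\mathcal G$ with
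$$\|a_k-g_k\|^2\le2\|a_k-v_k\|^2+\frac\gamma2\|a_k\|^2 .$$
Sum over $k$ and use $\sum_k\|a_k\|^2=1$. This gives
$$\int R_\omega(\mathbf g)\,\pi(d\omega)\le\beta'-\gamma/2.\tag{11}$$

### 4) Removing the prior

For finite $\Omega_0\subseteq\Omega$, consider the vectors in $\mathbb R^{\Omega_0}$ that dominate $(R_\omega(\mathbf g))_{\omega\in\Omega_0}$ for some $\mathbf g\in\mathcal G^L$. They form a convex set. If this set missed the open orthant $\{z:z_\omega<\beta'\text{ for all }\omega\}$, a separating hyperplane would give a prior contradicting (11). So some $\mathbf g\in\mathcal G^L$ has $R_\omega(\mathbf g)\le\beta'$ throughout $\Omega_0$.

The pair $(k(\omega),F(\omega))$ takes finitely many values. By Assumption 1(b), we can choose $\omega_1,\omega_2,\dots$ whose distributions are dense in total variation within each of the resulting classes. Let $\mathbf g^{(j)}$ work for $\omega_1,\dots,\omega_j$.

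This sequence is bounded in $L^2(\sum_i2^{-i}P_{\omega_i}^N)$. By weak compactness and Mazur's lemma, convex combinations of its tails converge in norm, and a subsequence of them converges almost everywhere. Let $\mathbf g\in\mathcal G^L$ be the coordinatewise $\limsup$ of that subsequence. Convexity and bounded convergence give $R_{\omega_i}(\mathbf g)\le\beta'$ for every $i$. The integrand is bounded, so density extends this inequality to every $\omega$.

### 5) The estimator

We may assume $\beta'<1$, so some $g_k$ is not identically zero. Since it belongs to $\mathcal G$, it is positive everywhere. Output $t_k$ with probability
$$\frac{g_k(S)^2}{\sum_jg_j(S)^2}.$$
Between adjacent datasets, the numerator and the denominator each change by a factor of at most $e^{4\lambda}$. The estimator is thus $8\lambda$-DP.

Fix $\omega$ and $S$, and write $b=g_{k(\omega)}(S)$ and $c^2=\sum_{k\in F(\omega)}g_k(S)^2$. The probability of an error above $4\alpha$ is zero if $c=0$. Otherwise it is at most
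$$\frac{c^2}{b^2+c^2}\le(1-b)^2+c^2 .$$
The inequality holds because its left side is the squared distance from $(1,0)$ to the line through the origin and $(b,c)$. Taking expectations bounds the failure probability by $R_\omega(\mathbf g)\le\beta'$. ∎

## Appendix C. Proof of Theorem 3

Let $r=\lceil C\epsilon^{-1}\ln(1/\delta)\rceil$ for a large absolute constant $C$. Put
$$M=\lfloor1/(20\delta)\rfloor,\qquad M'=20M^2,\qquad B=\max\{2rM',100r^2\}.$$
We use the group model of Section IV with values $W(J)\in\mathbb Z^d$, targets $\theta\in\mathbb R^d$, and $\rho(\theta,\theta')=\|\theta-\theta'\|_2/(3\sqrt d)$. Let $\Omega$ contain all $(\theta,W)$ with $\rho(W(J),\theta)\le1$ for every $J$. There are countably many data distributions, so Assumption 1 holds. We will take $d$ large, and $o(1)$ now refers to $d\to\infty$.

**Proof of (a).** Take $r$ samples. Their features are distinct with probability at least $0.995$, and otherwise we output $0$. Each label reports a value for the group $\{x_1,\dots,x_r\}$. Apply Proposition 1(c) to these reports, and output the surviving value with the largest noisy count, or $0$ if none survives.

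Changing one label changes at most one report, so this is $(\epsilon,\delta)$-label CDP. On data from the model, all $r$ reports agree. For large $C$, their common value survives with probability at least $0.995$, and it is within distance one of $\theta$.

**Proof of (b).** Suppose that such an estimator exists. Run it on $M$ out of $M'$ records and round its output to $\mathbb Z^d$. By Proposition 1(b), the result is $(\epsilon_1,\delta_1)$-DP with $\epsilon_1=1/(10M)$ and $\delta_1=1/(400M^2)$. Let $p_S(z)$ be the probability of output $z$, and let $\varphi(S)=(\sqrt{p_S(z)})_z$, a unit vector in $\ell^2$.

*Dependence on the features.* Let $S,S'$ be adjacent. Where $p_S>p_{S'}$, put $\bar p=\min(p_S,e^{\epsilon_1}p_{S'})$. Then
$$\sqrt{p_S}-\sqrt{p_{S'}}\le\frac{\epsilon_1}2\sqrt{\bar p}+\sqrt{p_S-\bar p},\qquad\sum_z(p_S-\bar p)\le\delta_1 .$$
Squaring, summing and adding the symmetric bound gives $\|\varphi(S)-\varphi(S')\|^2\le\epsilon_1^2+4\delta_1$.

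For fixed $W$, write $\varphi=\varphi(X,W)$, where $X$ is the tuple of $M'$ independent features. Put $u(W)=\mathbb E_X\varphi$. The Efron–Stein inequality gives
$$\mathbb E_X\|\varphi-u(W)\|^2\le\frac{M'}2(\epsilon_1^2+4\delta_1)=0.2.\tag{12}$$

*Dependence on the array.* Given $\theta$, draw independent $G(J)\sim\mathcal N(\theta,I_d)$, and let $W(J)$ be the rounding of $G(J)$. Then $(\theta,W)\in\Omega$ with probability $1-o(1)$.

Let $u=\sum_{\mathcal J}u_{\mathcal J}$ be the orthogonal Hoeffding decomposition in the independent entries $W(J)$, indexed by collections $\mathcal J$ of groups [25]. For fixed $X$, the vector $\varphi$ depends only on the groups that meet $X$. It is therefore orthogonal to every component whose collection contains a group that misses $X$. A fixed group meets $X$ with probability at most $rM'/B\le1/2$. Hence
$$\mathbb E\big[\|\varphi-u\|^2\mid\theta\big]\ge\frac12\sum_{\mathcal J\ne\emptyset}\mathbb E\big[\|u_{\mathcal J}\|^2\mid\theta\big]=\frac12\operatorname{Var}(u\mid\theta).$$
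By (12), the total variance of $\varphi$ given $\theta$ is at most $0.2+0.4$. Since $\|\varphi\|=1$, the vector $\psi(\theta)=\mathbb E[\varphi\mid\theta]$ satisfies
$$\|\psi(\theta)\|^2\ge0.4\qquad\text{for every }\theta.\tag{13}$$

*Contradiction.* Put $R=3H+3$ and draw $\theta\sim\mathcal N(0,4R^2I_d)$. Let $\bar G$ be the average of all the $G(J)$. After standardization, $\theta$ and $\bar G$ are Gaussian vectors with coordinatewise correlation $\varrho<1$, where $\varrho$ does not depend on $d$.

Define $w_z(\bar G)=\mathbb E[\varphi_z\mid\bar G]$. Since $\bar G$ is sufficient for $\theta$, we have $\psi_z(\theta)=\mathbb E[w_z\mid\theta]$. By Jensen's inequality, $w_z^2\le\mathrm P(\text{output}=z\mid\bar G)$. Split $w_z=w_z'+w_z''$, where $w_z'$ is the restriction of $w_z$ to the event $\|\bar G-z\|_2\le R\sqrt d$.

With probability at least $2/3-o(1)$, the output is within $R\sqrt d$ of $\bar G$. Thus
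$$\sum_z\mathbb E(w_z'')^2\le\frac13+o(1).$$

Let $\zeta$ be the largest probability that $\bar G$ lies in a given ball of radius $R\sqrt d$. A centered ball attains this maximum, so $\zeta\le\mathrm P(\chi_d^2\le d/4)=o(1)$. Gaussian hypercontractivity [25] states that $\|\mathbb E[f(\bar G)\mid\theta]\|_{L^2}\le\|f(\bar G)\|_{L^{1+\varrho^2}}$. Combining it with Hölder's inequality gives
$$\sum_z\mathbb E\big(\mathbb E[w_z'\mid\theta]\big)^2\le\zeta^{\frac{1-\varrho^2}{1+\varrho^2}}\sum_z\mathbb Ew_z^2=o(1).$$

Conditional expectation is a contraction in $L^2$, so the triangle inequality yields $\mathbb E\|\psi(\theta)\|^2\le1/3+o(1)$. For large $d$, this contradicts (13). ∎
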